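# Identification of causal effects in case-control studies with recall bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exposure in a case-control study is often measured after the outcome has occurred, so that cases and controls may misreport it in different ways. We show that matching and one negative control item can remove the resulting bias without validation data, repeated measurements or a model for the exposure effect. Exposure and item may be jointly misclassified by two unknown, unrelated matrices, one for cases and one for controls, provided these are invertible and shared across matched sets. Under a rank condition on the available data distribution, the distribution of the error-free study is identified. The condition holds generically with one control per case if the matching factors are recorded, and with four if they are not. For a binary exposure and sufficiently varied recorded strata, the causal effect is identified unless it is homogeneous and non-null. For homogeneous effects we give a separate identification criterion, show that it is exact, and determine how many controls it requires.

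## 1 Introduction

Cases may search their memory harder than controls do, and a disease may alter the biomarker that is meant to record earlier exposure. Recall bias and reverse causation of this kind can create, hide or reverse an association. They are among the main reasons why case-control studies are trusted less than cohort studies.

Penning de Vries and Groenwold (2021) established when intention-to-treat and per-protocol effects can be identified from case-control data. They take exposure to be accurately recorded and leave measurement error for future research. Their non-parametric results for matched designs also require the effect to be the same in all matched sets.

Existing approaches to outcome-dependent error take the error rates from another source (Greenland and Kleinbaum, 1983), vary them in a sensitivity analysis (Lee and Dominici, 2021), or give bounds (Imai and Yamamoto, 2010; Bong et al., 2024). Point identification without validation data has been obtained from two conditionally independent measurements (Hui and Walter, 1980) and from a parametric link function (Hausman et al., 1998). It has also been obtained from an instrument, when the error is unrelated to the outcome (Mahajan, 2006; Lewbel, 2007; Hu, 2008). Questions about harmless exposures have been proposed as a gauge of recall bias, on the premise that they are misreported much as the exposure is (Raphael, 1987; Lipsitch et al., 2010).

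We show that in a matched study one such question can take the place of a validation study, even if it is misreported in an entirely different way. The result covers heterogeneous effects and misreported exposure histories. It also reverses the usual role of homogeneity: variation of the effect across matched sets is what makes identification possible.

## 2 Preliminaries

### 2.1 Matched sets

A matched set consists of a case and $M$ controls who share the value of $U$, which we call the stratum. It may comprise baseline covariates, a neighbourhood or general practice, and the time of sampling. We write $L$ for the part of $U$ that is recorded, which may be all of it or nothing.

Let $Z$ be the true value, before the event, of what is to be measured. In stratum $u$, it has distribution $c_u$ among cases and $p_u$ among those eligible as controls. Strata may differ arbitrarily in baseline risk.

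### 2.2 Causal contrasts

For a binary baseline exposure $A$, put
$$\theta(u)=\frac{c_u(A=1)/c_u(A=0)}{p_u(A=1)/p_u(A=0)}.$$
Under consistency, positivity and exchangeability within strata, this is a conditional causal risk ratio with case-base sampling, an odds ratio with survivor sampling, and a hazard ratio with risk-set sampling. Our task is to recover $\theta(u)$, or the distributions that determine it, when $A$ is never observed.

### 2.3 Reporting

We observe a report $X$ for the case and reports $X'_1,\dots,X'_M$ for the controls. A case with true value $z$ reports $x$ with probability $Q_1(z,x)$, and a control does so with probability $Q_0(z,x)$. The two mechanisms need not be related.

We make two assumptions about them. Reporting is *stable*: given the truth and case status, it does not depend on the stratum. Lee and Dominici (2021) make the same assumption. Reporting is also *informative*: different distributions of the truth give different distributions of reports. If reporting depends on a recorded variable, such as education, the results can be applied within its levels.

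## 3 Case-control studies without effect homogeneity

Table 1 summarises the results of this section. Formal statements and proofs are in Appendix B.

**Table 1.** Identification results when both reporting mechanisms are unknown. All rows assume stable, informative reporting and an anchor item.

| Design | Estimand | Further assumptions | Identification strategy |
|---|---|---|---|
| Any matched design | Joint distribution of true exposures and reports | Rank condition (Theorem 1) | Find the rank-two matrices in $\mathcal B$ and project onto their column and row spaces |
| Case-base pairs, $U$ recorded | Marginal intention-to-treat risk ratio | Rank condition; consistency, positivity, baseline exchangeability (Corollary 2) | Recover the exposure distributions, then weight the cases |
| Risk-set pairs, $U$ recorded | Marginal per-protocol risk ratio | Rank condition in each time window; consistency, positivity, sequential exchangeability (Corollary 2) | Recover the history distributions, then weight the cases |

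### 3.1 Recovering the error-free study

Let $Z=(A,N)$, where the exposure $A$ has $m$ levels and a second item $N$ has $d\ge2$ levels. We call $N$ an *anchor* if its association with the outcome, given the exposure, is the same in every stratum. The leading example is a negative control, for which there is no such association. Errors in the two answers may be dependent, and each may depend on the true values of both items.

Take $N$ to be a binary negative control. Within a stratum and an exposure level $a$, it has the same distribution in cases and controls, so
$$c_u(a,1)\,p_u(a,2)-c_u(a,2)\,p_u(a,1)=0.$$
This is a bilinear identity of rank two. Misclassification changes the coordinates in which it is written, but it cannot change its rank. We therefore collect all bilinear identities that the reports satisfy:
$$\mathcal B=\big\{B:\ \mathbb E[B(X,X'_1)\mid L,X'_2,\dots,X'_M]=0\big\}.$$
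This space of matrices is determined by the available data distribution. Its dimension is at least $md(d-1)/2$, and the *rank condition* is that it is no larger.

Our main result, Theorem 1, is that the rank condition identifies the joint distribution of the true exposures and the reports of the whole matched set. In particular, sensitivity and specificity are identified separately for cases and controls. Only the names of the exposure levels remain open. They are fixed if controls at each level report it correctly more often than not.

For a binary anchor the strategy is explicit. Take two generic members $B$ and $\widetilde B$ of $\mathcal B$. The matrices $\widetilde BB^{-1}$ and $\widetilde B^{\top}B^{-\top}$ have one eigenvalue for each exposure level. Applying the corresponding spectral projections to the constant function gives scores $\delta_a(X)$ and $\varepsilon_a(X'_i)$. These are unbiased for the indicators that the case and the control truly have exposure level $a$.

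### 3.2 When the rank condition holds

Suppose that $U$ is recorded, and that $p_U$ varies sufficiently among strata with the same effects. Then the rank condition holds exactly when no contrast between two exposure levels is homogeneous (Theorem 2). A homogeneous contrast is a real obstacle, which no number of controls removes (Theorem 3). For a binary exposure and a negative control, the outcome is a dichotomy: *the effect is identified if it is heterogeneous or null, and in general not otherwise* (Corollary 1).

If nothing about the stratum is recorded, the other controls stand in for it. Four controls per case then suffice for almost every population with enough types of strata. With a binary exposure and anchor, fourteen types are enough.

### 3.3 Intention-to-treat and per-protocol effects

Theorem 1 returns the distribution that accurate measurement would have produced, so any identification result for that distribution applies. The variable $A$ may be an entire history of exposures and time-varying confounders. With recorded matching factors, this gives marginal intention-to-treat and per-protocol risk ratios (Corollary 2). Adherence is itself misreported here, so participants must be sampled without regard to it.

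## 4 Case-control studies with effect homogeneity

Suppose now that the relative risk, odds or hazard is a function $\rho(z)$ common to all strata, as conditional logistic regression assumes. No anchor is needed, and $Z$ may be continuous or include unmatched confounders. Table 2 summarises the results, which are proved in Appendix C.

**Table 2.** Identification results for homogeneous effects when nothing about the stratum is recorded.

| Exposure | Estimand | Reporting | Further assumptions |
|---|---|---|---|
| Any | Whether $\rho$ is constant | Both mechanisms unknown | $M\ge2$, completeness, no split (Theorem 4) |
| Any | $\rho$ up to scale | Either mechanism known | As above |
| Binary | Direction of effect and sharp bounds | Both mechanisms unknown | $M\ge3$, at least three distinct prevalences (Theorem 7) |

### 4.1 General exposures

Identification depends on whether the population *splits*, a condition defined in Appendix C. For a categorical exposure and $M\ge3$, it means that the strata fall into two groups whose exposure distributions span complementary subspaces.

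If there is no split, the absence of an effect is identified although both mechanisms are unknown. If controls are measured accurately, the whole function $\rho$ is identified under unknown distortion by the disease. For categorical exposures the criterion is also necessary, boundary cases aside. One control is then too few, a binary exposure needs three, and an exposure with more levels generically needs two (Theorems 5 and 6).

### 4.2 Binary exposures

For a binary exposure, the ratio of discordant pairs can be repaired. Give the pair $(X,X'_1)$ the weight
$$W=w_0+w_1(X'_2+X'_3)-X'_2X'_3,$$
with $w_0,w_1$ chosen so that $\mathbb E[W]=\mathbb E[WX'_1]=0$. The difference between the two weighted discordant frequencies has the sign of $\theta-1$. Their ratio equals $\theta$ if controls report accurately. Lewbel (2007) used a three-valued instrument in a related way for non-differential error.

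As an example, let $\theta=1/2$, and let the cases come equally from strata with exposure prevalences $1/4$, $1/2$ and $3/4$. Cases report accurately, whereas controls report only 40% of their exposures and invent none. The usual ratio of discordant pairs is 2.4. With four controls and all error rates unknown, the identified set for $\theta$ is $[1/2,\,5/7]$.

## 5 Discussion

Misreporting acts on every stratum through the same linear map, whereas an exposure effect reweights each stratum's own distribution. Matched data can tell these two operations apart. The assumptions can also be refuted: if $\mathcal B$ has dimension below $md(d-1)/2$, at least one of them is false.

Stable reporting is a substantive assumption, as is independence of the errors within a set. An interviewer who handles an entire set may violate both. Our results do not address confounding within strata or participation that depends on exposure.

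Three questions remain open. Theorem 1 is restricted to categorical variables. We show that the rank condition needs four controls when nothing is recorded, but not that every strategy does. Finally, we have not studied precision. The strategies suggest plug-in estimators, but identified measurement error models can be weakly informative (Gustafson, 2005). Large samples should be expected to be necessary when strata are similar or, for Theorem 1, when effects are nearly homogeneous.

---

# Supplementary material

## Appendix A: Notation and set-up

Let $\mu$ be the distribution of $U$ among cases, and let $L$ be a function of $U$. We write $ph=\int h\,dp$ and $(Qf)(z)=\int f(x)\,Q(z,dx)$. On finite spaces, distributions are row vectors and functions are column vectors. The following assumptions are made throughout.

**Sampling (S).** Given $U$, the true values $Z,Z'_1,\dots,Z'_M$ are independent, with $Z\sim c_U$ and $Z'_i\sim p_U$.

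**Stable reporting (R1).** Given $U$ and all true values, the reports are independent, with $X\sim Q_1(Z,\cdot)$ and $X'_i\sim Q_0(Z'_i,\cdot)$.

**Informative reporting (R2).** For $y=0,1$, the map $p\mapsto pQ_y$ is injective on probability measures, or equivalently on finite signed measures.

When $Z$ takes $k<\infty$ values, we assume that all occur among controls and that the report also takes $k$ values. R2 then says that $Q_0$ and $Q_1$ are invertible.

The available data distribution is that of $(L,X,X'_1,\dots,X'_M)$. A quantity is identified if it has the same value in every model that satisfies the assumptions and gives this distribution. We mark a second such model by $\dagger$. Its unrecorded strata may differ from those of the first.

For follow-up we use the notation of Penning de Vries and Groenwold (2021). Exposures and covariates at time $t_j$ are $A_j$ and $L_j$, overbars denote histories, and $Y_j$ indicates an event by $t_j$, for $j\le K$. By Bayes' rule, $c_u(z)/p_u(z)$ is proportional in $z$ to the conditional risk, odds or hazard under case-base, survivor or risk-set sampling, respectively. This gives the interpretation in Section 2.2.

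## Appendix B: Identification results without effect homogeneity

Let $Z=(A,N)$ with $A\in\{0,\dots,m-1\}$, $N\in\{1,\dots,d\}$ and $m,d\ge2$. Put $k=md$, write $a(z)$ for the exposure component of $z$, and assume $p_u(z)>0$. Throughout this appendix, $N$ is an anchor:
$$c_u(z)=b_u(a(z))\,g(z)\,p_u(z)\tag{N}$$
for unknown positive functions $b_u$ and $g$. It is a *negative control* if $g\equiv1$. We also consider the conditions
$$\dim\mathcal B=md(d-1)/2\tag{RC}$$
and, for a known function $a^*$ that gives the reported exposure,
$$\Pr(a^*(X'_1)=a\mid A'_1=a)>1/2\quad\text{for all }a.\tag{Lab}$$

**Theorem 1 (Recovery of the error-free study).** *We have $\dim\mathcal B\ge md(d-1)/2$. If RC holds, the joint distribution of*
$$(L,\ A,A'_1,\dots,A'_M,\ X,X'_1,\dots,X'_M)$$
*is identified up to one permutation of the exposure levels, common to cases and controls. Under Lab it is identified.*

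*Proof.* Let $d_z$ and $e_z$ be the $z$th columns of $Q_1^{-1}\operatorname{diag}(g)^{-1}$ and $Q_0^{-1}$. Each family is a basis for the functions of a report, and
$$\mathbb E[d_z(X)\mid U]=b_U(a(z))\,p_U(z),\qquad \mathbb E[e_z(X'_1)\mid U]=p_U(z).$$
Any matrix $B$ can be written uniquely as $\sum_{z,w}B_{zw}\,d_ze_w^\top$. By conditional independence,
$$\mathbb E[B(X,X'_1)\mid U,X'_2,\dots,X'_M]=\sum_{z,w}B_{zw}\,b_U(a(z))\,p_U(z)\,p_U(w).\tag{1}$$

Let $\mathcal B_0$ consist of those $B$ for which $(B_{zw})$ is antisymmetric and block diagonal, with one block for each exposure level. For these (1) vanishes, so $\mathcal B_0\subseteq\mathcal B$. Since $\dim\mathcal B_0=md(d-1)/2$, the inequality follows, and RC says that $\mathcal B=\mathcal B_0$.

Assume RC, and put
$$D_a=\operatorname{span}\{d_z:a(z)=a\},\qquad E_a=\operatorname{span}\{e_z:a(z)=a\}.$$
A non-zero antisymmetric block has rank at least two. A member of $\mathcal B$ of rank two therefore has exactly one non-zero block, say block $a$. Its column space lies in $D_a$ and its row space in $E_a$.

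Consider a second model with the same available data distribution, and hence the same $\mathcal B$. For $z=(a,1)$ and $w=(a,n)$ with $n\ne1$, the matrix
$$d^\dagger_z e_w^{\dagger\top}-d^\dagger_w e_z^{\dagger\top}$$
belongs to $\mathcal B$ and has rank two. Thus $d_z^\dagger,d_w^\dagger\in D_{\sigma(a)}$ and $e_z^\dagger,e_w^\dagger\in E_{\sigma(a)}$ for some level $\sigma(a)$. This level does not depend on $n$, because the non-zero vector $d^\dagger_z$ lies in at most one of $D_0,\dots,D_{m-1}$. Comparing dimensions gives
$$D_a^\dagger=D_{\sigma(a)},\qquad E_a^\dagger=E_{\sigma(a)}.$$
The spaces $D_a^\dagger$ are distinct, so $\sigma$ is a permutation.

Let $\Pi^1_a$ be the projection onto $D_a$ along the other $D$-spaces, and define $\Pi_a^0$ likewise from the $E$-spaces. We have shown that these projections are identified up to $\sigma$. They satisfy
$$(Q_y\Pi^y_af)(z)=I(a(z)=a)\,(Q_yf)(z).$$
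Conditioning on $U$ and the true values therefore gives, for bounded $\psi,\varphi,f_1,\dots,f_M$,
$$\mathbb E\Big[\psi(L)\,\varphi(X)I(A=a)\prod_i f_i(X'_i)I(A'_i=a_i)\Big]=\mathbb E\Big[\psi(L)\,(\Pi^1_a\varphi)(X)\prod_i(\Pi^0_{a_i}f_i)(X'_i)\Big].$$
The right-hand side involves only the available data, and the left-hand sides determine the joint distribution.

If both models satisfy Lab, a control at level $\sigma(a)$ of the first model reports each of $a$ and $\sigma(a)$ with probability above $1/2$. Hence $\sigma(a)=a$. ∎

**Remark to Theorem 1.** If $d=2$, each block of a member of $\mathcal B_0$ is a multiple of one fixed invertible matrix. Let these multiples be $x_a\neq0$ for $B$ and $y_a$ for $\widetilde B$. Then $\widetilde BB^{-1}$ acts as $y_a/x_a$ on $D_a$, and $\widetilde B^\top B^{-\top}$ does so on $E_a$. When the ratios are distinct, this gives the strategy of Section 3.1, with $\delta_a=\Pi^1_a1$ and $\varepsilon_a=\Pi^0_a1$. Related eigenvalue and low-rank arguments appear in Hu (2008) and De Lathauwer (2008).

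Put $\beta_u=b_u/b_u(0)$. Call two distinct levels $a,\tilde a$ *tied* if $\beta_U(\tilde a)/\beta_U(a)$ is almost surely constant. With a negative control, this says that their contrast is homogeneous. The variation required in Section 3.2 is as follows.

**Variation (V).** For almost every value of $\beta_U$, no non-zero quadratic form in $p_U$ vanishes almost surely given that value.

For example, V holds if $p_U$ has a conditional density on the simplex.

**Theorem 2 (The rank condition).** *Let $s_0=k^2-md(d-1)/2$.*

*(a) Suppose $U$ is recorded, $M\ge1$ and V holds. Then RC holds if and only if no two levels are tied.*

*(b) Suppose $M\ge4$, or $U$ is recorded and $M\ge1$. Fix $g,Q_0,Q_1$. For each $s\ge s_0$, RC holds for Lebesgue-almost every population with $s$ strata. Any population, finite or not, can be made to satisfy RC by adding $s_0$ strata of arbitrarily small total probability.*

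*(c) If nothing is recorded and $M\le3$, RC fails.*

*Proof.* Write $F_B(\beta,p)=\sum_{z,w}B_{zw}\,\beta(a(z))\,p(z)p(w)$. For fixed $\beta$, this quadratic form in $p$ is zero exactly when
$$\beta(a(z))B_{zw}+\beta(a(w))B_{wz}=0\quad\text{for all }z,w.\tag{2}$$

(a) By (1) and V, we have $B\in\mathcal B$ if and only if (2) holds for almost every $\beta_U$. When $a(z)=a(w)$, this is antisymmetry. When $a(z)\ne a(w)$, it has a solution $(B_{zw},B_{wz})\ne(0,0)$ exactly when the two levels are tied.

(b) Adding controls or recording more can only reduce $\mathcal B$, and with $U$ recorded $\mathcal B$ does not depend on $M$. It thus suffices to treat $M=4$ with nothing recorded. By (1) and invertibility of $Q_0$, the space $\mathcal B$ is then the kernel of
$$\Gamma(B)=\int b_u(0)\,F_B(\beta_u,p_u)\,p_u^{\otimes3}\,\mu(du),$$
and RC says that $\Gamma$ has rank $s_0$. A population with $s$ strata is parametrised by $(v_i,\beta_i,p_i)_{i\le s}$, where $v_i$ is proportional to $\mu_ib_i(0)$. Up to a common factor, the entries of $\Gamma$ are polynomials in these parameters.

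By (2), the polynomial $F_B$ is zero exactly when $B\in\mathcal B_0$. These polynomials therefore form a space of dimension $s_0$. For almost every choice of $s_0$ points $(\beta_i,p_i)$, only its zero element vanishes at all of them.

Cubic forms in $k$ variables form a space of dimension $\binom{k+2}{3}\ge k^2>s_0$. For almost every choice, the tensors $p_i^{\otimes3}$ are therefore linearly independent as well. With such points and positive weights, $\Gamma(B)=0$ forces $F_B(\beta_i,p_i)=0$ for every $i$, and hence $B\in\mathcal B_0$.

For $s>s_0$, setting the extra weights to zero shows that some $s_0\times s_0$ minor of $\Gamma$ is a non-zero polynomial. It vanishes only on a null set. Finally, if $\mu_1$ is the population just constructed, the same minor for $(1-t)\mu+t\mu_1$ is a polynomial in $t$ that is non-zero at $t=1$. It has finitely many roots.

(c) The corresponding map $\Gamma$ takes values in symmetric tensors of order at most two. Hence
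$$\dim\mathcal B\ge k^2-k(k+1)/2=k(k-1)/2>k(d-1)/2.\qquad∎$$

**Theorem 3 (Homogeneous and null contrasts).**

*(a) Suppose two levels are tied and all entries of $Q_0,Q_1$ are positive. Then the conclusion of Theorem 1 fails for every $M$, even if $U$ is recorded. This remains so if $N$ is known to be a negative control. In that case the common value $\theta$ of the contrast is not identified if $\theta\neq1$.*

*(b) Suppose $U$ is recorded, V holds and $N$ is known to be a negative control. If $c_U=p_U$ almost surely, the same holds in every model with the same available data distribution.*

*Proof.* (a) Let $a,\tilde a$ be tied. There are constants $\theta_n$ with
$$\frac{c_u(\tilde a,n)}{p_u(\tilde a,n)}=\theta_n\,\frac{c_u(a,n)}{p_u(a,n)}.$$
Let the stochastic matrix $P_0$ move a fraction $t$ of the mass at each $(a,n)$ to $(\tilde a,n)$. Let $P_1$ do the same with fraction $\theta_nt$. Put
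$$p_u^\dagger=p_uP_0,\qquad c_u^\dagger=c_uP_1,\qquad Q_y^\dagger=P_y^{-1}Q_y.$$
For small $t>0$, the $Q^\dagger_y$ are invertible stochastic matrices, and Lab is preserved if it held. The distributions of the reports are unchanged in every stratum.

The ratio $c^\dagger_u/p^\dagger_u$ equals $c_u/p_u$ except at $(a,n)$, where it is multiplied by $(1-\theta_nt)/(1-t)$. So N still holds. But the prevalence of level $a$ among controls is multiplied by $1-t$, and thus takes infinitely many values.

If $g\equiv1$, all $\theta_n$ equal $\theta$, and the extra factor can be absorbed into $b_u(a)$. The contrast becomes $\theta(1-t)/(1-\theta t)$, which differs from $\theta$ when $\theta\ne1$.

(b) We have $p_U^\dagger Q_0^\dagger=p_UQ_0$ and $c_U^\dagger Q_1^\dagger=p_UQ_1$. Hence no non-zero quadratic form vanishes almost surely at $p_U^\dagger$, and $c^\dagger_U(z)=\ell_z(p_U^\dagger)$ for fixed linear forms $\ell_z$.

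For $z\ne w$ with $a(z)=a(w)$, the negative control property gives $\ell_z(p)\,p(w)=\ell_w(p)\,p(z)$ at $p=p_U^\dagger$. This must then be an identity of polynomials, so $\ell_z(p)=\lambda_zp(z)$ for constants $\lambda_z$. Both distributions sum to one, so $\{\sum_z(\lambda_z-1)p^\dagger_U(z)\}^2=0$ almost surely. It follows that every $\lambda_z=1$. ∎

**Corollary 1 (Dichotomy for a binary exposure).** *Suppose $m=2$, $U$ is recorded, $N$ is known to be a negative control, and V and Lab hold. Matched pairs identify $\theta(\cdot)$ if it is not almost surely constant, or if it equals 1. If it is any other constant and $Q_0,Q_1$ have positive entries, no number of controls identifies it.*

*Proof.* The first case follows from Theorems 1 and 2(a), and the other two from Theorem 3. ∎

**Corollary 2 (Marginal intention-to-treat and per-protocol effects).** *Assume consistency and positivity, and let $L_0$ be recorded.*

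*(a) Consider case-base sampling with $U=L_0$ and $A=A_0$. Under RC, Lab and exchangeability given $L_0$, the ratio $\Pr(Y_K(1)=1)/\Pr(Y_K(0)=1)$ is identified.*

*(b) Let $J$ be the window in which the case occurs. Suppose controls are drawn from all subjects with the case's $L_0$ who are event-free at $t_J$, and that $\Pr(Y_j=0,Y_{j+1}=1\mid L_0)>0$ for all $j<K$. Among sets with $J=j$, suppose the assumptions of Theorem 1, including RC and Lab, hold with $U=L_0$ and*
$$A=H_j=(A_0,L_1,A_1,\dots,L_j,A_j).$$
*The reporting mechanisms may depend on $j$. Under sequential exchangeability, the ratio $\Pr(Y_K(\overline1)=1)/\Pr(Y_K(\overline0)=1)$ is identified.*

*Proof.* (a) By Bayes' rule, consistency and exchangeability,
$$\int \frac{c_u(A=a)}{p_u(A=a)}\,\mu(du)=\frac{\Pr(Y_K(a)=1)}{\Pr(Y_K=1)}.$$
Theorem 1 identifies the left-hand side. Take the ratio for $a=1$ and $a=0$.

(b) Theorem 1 identifies the distribution of $(L_0,J,H_J)$ among cases. It also identifies that of $H_j$ given $L_0$ and $Y_j=0$, and hence $\pi_j(a)=\Pr(A_j=a\mid\overline L_j,\overline A_{j-1},Y_j=0)$. The inverse probability weighting identity (see the proof of Theorem 6 in Penning de Vries and Groenwold, 2021) states that
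$$\mathbb E\Big[I(Y_j=0,Y_{j+1}=1)\prod_{i\le j}\frac{I(A_i=a)}{\pi_i(a)}\Big]=\Pr\big(Y_j(\overline a)=0,\ Y_{j+1}(\overline a)=1\big).$$
Summing over $j$ gives
$$\mathbb E\Big[\prod_{i\le J}\frac{I(A_i=a)}{\pi_i(a)}\ \Big|\ Y_K=1\Big]=\frac{\Pr(Y_K(\overline a)=1)}{\Pr(Y_K=1)},$$
and we again take the ratio. ∎

## Appendix C: Identification results with effect homogeneity

Here $Z$ and the reports take values in arbitrary measurable spaces, and nothing about $U$ is recorded. All models in this appendix satisfy
$$c_u(dz)=\rho(z)\,p_u(dz)/r(u),\qquad r(u)=p_u\rho,\tag{H}$$
with $\rho$ bounded away from zero and infinity. They also satisfy the following condition.

**Completeness (C).** If $h$ is bounded and $p_Uh=0$ almost surely, then $h(Z'_1)=0$ almost surely.

Write $ph$ for the function $u\mapsto p_uh$, and let $\mathcal V$ be the space of these functions for bounded $h$. Let $\mathcal H$ be its closure in $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$. Put $d\nu=d\mu/r$.

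The population *splits at order $M$* if $\mathcal H$ is the direct sum of non-zero closed subspaces $\mathcal H_1,\mathcal H_2$ such that
$$\int h_1h_2\,v_1\cdots v_{M-1}\,d\nu=0\quad\text{for all }h_1\in\mathcal H_1,\ h_2\in\mathcal H_2,\ v_i\in\mathcal V.$$
In finite dimensions this is a direct-sum decomposition of a form of degree $M+1$. The link between such decompositions and commuting operators goes back to Harrison (1975).

**Theorem 4 (Identification when there is no split).** *Suppose $M\ge2$ and the population does not split at order $M$. Let a second model give the same available data distribution.*

*(a) The function $\rho$ is almost surely constant if and only if $\rho^\dagger$ is.*

*(b) If $Q_0^\dagger=Q_0$ or $Q_1^\dagger=Q_1$, then $\rho^\dagger$ is almost surely proportional to $\rho$.*

*Proof.* For bounded functions of a report, put $\hat f=p(Q_0f)$ and $\tilde\varphi=p(\rho\,Q_1\varphi)$. Then $\hat 1=1$, $\tilde1=r$, and
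$$\mathbb E\Big[\varphi(X)\prod_{i=1}^Mf_i(X'_i)\Big]=\int\tilde\varphi\,\hat f_1\cdots\hat f_M\,d\nu.\tag{3}$$

The functions $\hat f$ are dense in $\mathcal H$. Indeed, if $h\in\mathcal H$ is orthogonal to all of them, $Q_0$ maps the finite signed measure $\int h(u)p_u\,\mu(du)$ to zero. By R2 this measure is zero, so $h\perp\mathcal V$ and $h=0$. Multiplying the measure by $\rho$ and using $Q_1$ shows in the same way that the $\tilde\varphi$ are dense.

By (3), $\langle\hat f_1,\hat f_2\rangle=\mathbb E[f_1(X'_1)f_2(X'_2)]$ in both models. Hence $\hat f\mapsto\hat f^\dagger$ extends to an isometry of $\mathcal H$ onto $\mathcal H^\dagger$. We use it to identify the two spaces.

For $F=(f_1,\dots,f_{M-1})$, define a bounded self-adjoint operator $T_F$ on $\mathcal H$ by
$$\langle T_Fh,h'\rangle=\int h\,h'\,\hat f_1\cdots\hat f_{M-1}\,d\nu.$$
Define $T_F^\dagger$ likewise, and write $T_f$ for $T_{(f,1,\dots,1)}$. The operators $T_1$ and $T_1^\dagger$ have bounded inverses, by the bounds on $\rho$ and $\rho^\dagger$.

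Equation (3) gives $T_F\tilde\varphi=T_F^\dagger\tilde\varphi^\dagger$. With $G=(T_1^\dagger)^{-1}T_1$, we obtain $\tilde\varphi^\dagger=G\tilde\varphi$ and then, by density,
$$T_F=T_F^\dagger G\quad\text{for all }F.\tag{4}$$

The definitions give $T_f^\dagger r^\dagger=\hat f$ and $T_{f_1}\hat f_2=T_{f_2}\hat f_1$. Therefore
$$\langle G\hat f_2,\hat f_1\rangle=\langle G\hat f_2,T^\dagger_{f_1}r^\dagger\rangle=\langle T_{f_1}\hat f_2,r^\dagger\rangle$$
is symmetric in $f_1,f_2$, so $G$ is self-adjoint. Taking adjoints in (4) gives $T_F=GT_F^\dagger$, and hence $GT_F=GT_F^\dagger G=T_FG$.

Suppose $G$ is not a multiple of the identity. It then has a non-trivial spectral projection, which commutes with every $T_F$. For $h_1$ in its range and $h_2$ in its kernel,
$$\int h_1h_2\,\hat f_1\cdots\hat f_{M-1}\,d\nu=0.$$
The signed-measure argument above, applied to one factor at a time, lets us replace each $\hat f_i$ by any member of $\mathcal V$. So the population splits, a contradiction. We conclude that, for some constant $\lambda$,
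$$\tilde\varphi^\dagger=\lambda\tilde\varphi\ \text{ for all }\varphi,\qquad\text{and in particular }r^\dagger=\lambda r.\tag{5}$$
Taking inner products with 1 shows that $\lambda>0$.

(a) By (5), $r$ is constant exactly when $r^\dagger$ is. Now apply C.

(b) Suppose $Q^\dagger_0=Q_0$. For each $f$, the measures $\int\hat f(u)\,p_u\,d\mu$ and $\int\hat f^\dagger(u)\,p^\dagger_u\,d\mu^\dagger$ have the same image under $Q_0$, so they are equal. Integrating $\rho^\dagger$ gives $\langle p\rho^\dagger,\hat f\rangle=\langle r^\dagger,\hat f\rangle$. Hence $p\rho^\dagger=\lambda\,p\rho$, and C gives $\rho^\dagger=\lambda\rho$.

Suppose instead $Q_1^\dagger=Q_1$. Multiply the same two measures by $\lambda\rho$ and $\rho^\dagger$, respectively. By (5), the results have the same image under $Q_1$, so they are equal. Integrating $1/\rho^\dagger$ gives $\langle p(\lambda\rho/\rho^\dagger),\hat f\rangle=\langle1,\hat f\rangle$ for all $f$. Density and C complete the proof. ∎

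**Remark to Theorem 4.** If $U$ is recorded, pairs determine the distribution of reports for every $M$. One control then suffices whenever there is no split at order 3.

When $Z$ takes $k\ge2$ values, C makes $h\mapsto ph$ an isomorphism from $\mathbb R^k$ to $\mathcal H$. Put
$$S(h_0,\dots,h_M)=\int\prod_{i=0}^M p_uh_i\ \nu(du).$$
A split gives a projection $P\ne0,I$ on $\mathbb R^k$ such that
$$S(Ph_0,h_1,\dots,h_M)=S(h_0,Ph_1,\dots,h_M),\tag{6}$$
because both sides equal $S(Ph_0,Ph_1,h_2,\dots,h_M)$.

**Theorem 5 (Splitting and the number of controls).**

*(a) For $M\ge3$, the population splits if and only if $I_E\mathcal H\subseteq\mathcal H$ for some set $E$ of strata with $0<\mu(E)<1$. For finite $Z$, this means that $p_U$ lies almost surely in the union of two complementary proper subspaces.*

*(b) If $Z$ takes $k\ge2$ values, the population splits at order 1. If $k=2$, it also splits at order 2.*

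*(c) If $k\ge3$ and $s\ge k+1$, almost no population with $s$ strata splits at order 2.*

*Proof.* (a) Given $E$, take $\mathcal H_1=I_E\mathcal H$ and $\mathcal H_2=(1-I_E)\mathcal H$.

Conversely, the parts of a split are orthogonal in $L^2(\nu)$. Let $P$ be the orthogonal projection onto $\mathcal H_1$ and put $e=P1$, so that $1-e\in\mathcal H_2$. For $v\in\mathcal V$ and $h\in\mathcal H$,
$$\int evh\,d\nu=\int ev\,Ph\,d\nu=\int v\,Ph\,d\nu=\int (Pv)\,h\,d\nu.$$
So $Pv$ is the orthogonal projection of $ev$ onto $\mathcal H$. Since $M\ge3$, we also have $\int e(1-e)v^2\,d\nu=0$, and therefore
$$\int e^2v^2\,d\nu=\int ev^2\,d\nu=\int(Pv)^2\,d\nu.$$
Thus $ev=Pv$. Limits along almost surely convergent subsequences give $eh=Ph$ for all $h\in\mathcal H$. Taking $h=e$ shows that $e=I_E$ for some $E$, which is non-trivial because $P\ne0,I$.

In the finite case this says that $p_uP=p_u$ on $E$ and $p_uP=0$ off $E$, which gives the two subspaces. Conversely, two such subspaces define $P$ and $E$, and C gives $0<\mu(E)<1$.

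(b) At order 1, any orthogonal decomposition in $L^2(\nu)$ is a split. If $k=2$, the space $\mathcal V$ is spanned by 1 and the prevalence $\pi(u)=p_u(\{1\})$. A basis that diagonalises both $\int hh'\,d\nu$ and $\int hh'\pi\,d\nu$ gives a split at order 2.

(c) Take $k+1$ strata, any $k$ of whose distributions $p_i$ are linearly independent. Up to scale, they satisfy a single relation $\sum_i\lambda_ip_i=0$, and all $\lambda_i\ne0$. Let $P$ be any matrix satisfying (6) with $M=2$, and put $\omega_i=\nu_i\,(p_iP)\wedge p_i$. Then (6) reads
$$\sum_i(p_ih)\,\omega_i=0\quad\text{for all }h.$$
The vectors $(p_ih)_i$ fill the hyperplane orthogonal to $(\lambda_i)$, so $\omega_i=\lambda_i\omega$ for one alternating form $\omega$. Hence $\omega\wedge p_i=0$ for all $i$. The $p_i$ span a space of dimension at least three, so $\omega=0$.

It follows that $p_iP=\eta_ip_i$ for scalars $\eta_i$. Then $\sum_i\lambda_i\eta_ip_i=0$, so all $\eta_i$ are equal and $P$ is scalar. The linear system (6) in $P$ thus has rank $k^2-1$ for this population. For $s\ge k+1$, one of its minors of that size is therefore a non-zero polynomial in $(\nu_i,p_i)_{i\le s}$. Off its zero set, there is no split. ∎

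**Theorem 6 (Non-identification when there is a split).** *Suppose $Z$ takes $k\ge2$ values, $Q_1$ has positive entries, and the population splits at order $M$. If $M\le2$, suppose also that no non-zero form of degree $M+1$ that is non-negative on the simplex vanishes almost surely at $p_U$. Then there is a model with the same available data distribution and the same $Q_0$ in which $\rho^\dagger$ is not proportional to $\rho$.*

The extra condition holds if $p_U$ has a density, or if $k=2$ and $p_U$ has at least three support points.

*Proof.* We may assume that $r$ lies in neither part of the split. For $M=1$, choose the split accordingly. For $M\ge2$, having $r\in\mathcal H_1$ would give $\int rh^2\,d\nu=0$ for all $h\in\mathcal H_2$, which is impossible; the same applies with the parts exchanged. So $\rho$ is not an eigenvector of $P$.

By (6), the form
$$S^\dagger(h_0,\dots,h_M)=S\big((I+tP)h_0,h_1,\dots,h_M\big)$$
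is symmetric. We claim that for small $t>0$ it is the moment form of a positive measure $\nu^\dagger$ on the simplex. For $M\ge3$, use $(1+tI_E)\nu$, with $E$ from Theorem 5(a). For $M\le2$, the form $S$ is interior to the convex cone of moment forms. Otherwise a supporting hyperplane would give a non-zero form of degree $M+1$, non-negative on the simplex, with $\nu$-integral zero. The claim follows.

Now put
$$\rho^\dagger=(I+tP)^{-1}\rho,\qquad Q_1^\dagger=\operatorname{diag}(\rho^\dagger)^{-1}(I+tP)^{-1}\operatorname{diag}(\rho)\,Q_1,\qquad d\mu^\dagger=(p\rho^\dagger)\,d\nu^\dagger.$$
For small $t$, $\rho^\dagger$ is positive and $Q_1^\dagger$ is an invertible stochastic matrix. Condition C persists because $S^\dagger(h,h,1,\dots,1)$ remains positive definite. By construction,
$$S^\dagger(\rho^\dagger Q_1^\dagger\varphi,Q_0f_1,\dots,Q_0f_M)=S(\rho\,Q_1\varphi,Q_0f_1,\dots,Q_0f_M).$$
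So $\mu^\dagger$ has mass one and, by (3), the available data distribution is unchanged. Since $\rho$ is not an eigenvector of $P$, $\rho^\dagger$ is not proportional to it. ∎

For the last result, $Z$ and the reports are binary and $\theta=\rho(1)/\rho(0)$. Write $\alpha_y=Q_y(0,1)$ and $\gamma_y=Q_y(1,1)$. With $W$ as in Section 4.2, put
$$n_{10}=\mathbb E[WX(1-X'_1)],\qquad n_{01}=\mathbb E[W(1-X)X'_1],\qquad R(t)=n_{01}(1-t)+n_{10}t.$$
Let $\Lambda$ be the affine function for which $XR(X'_1)-\Lambda(X'_1)$ has mean zero and is uncorrelated with $X'_2$. Let
$$\mathcal I=\{t\in[0,1]:0\le\Lambda(t)\le R(t)\},$$
and write $q=\Pr(X'_1=1\mid U)$.

**Theorem 7 (Weighted discordant pairs and sharp bounds).** *Suppose $M\ge3$, $\alpha_y<\gamma_y$ for $y=0,1$, and the prevalence $\pi(U)$ has at least three support points.*

*(a) The difference $n_{10}-n_{01}$ has the sign of $\theta-1$. If controls report accurately, $\theta=n_{10}/n_{01}$.*

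*(b) The moments $m_i=\mathbb E[q^i/R(q)]$, $0\le i\le M+1$, are identified. The identified set for $\theta$ consists of the ratios $R(y)/R(x)$ for which $[x,y]\subseteq\mathcal I$ carries a positive measure with these moments. It is a closed interval, and it contains 1 only if $\theta=1$.*

*Proof.* We have $q=\alpha_0+(\gamma_0-\alpha_0)\pi$. Its variance is positive, so $W$ and $\Lambda$ are uniquely defined. Also $\Pr(X=1\mid U)=\ell(q)/r(q)$, where
$$r=1-\pi+\theta\pi,\qquad \ell=\alpha_1(1-\pi)+\gamma_1\theta\pi$$
are now regarded as affine functions of $q$. With dots denoting slopes,
$$\dot\ell r-\ell\dot r=\theta(\gamma_1-\alpha_1)/(\gamma_0-\alpha_0)>0.$$

(a) We have $\mathbb E[W\mid U]=-\omega(q)$, where $\omega$ is the monic quadratic orthogonal to 1 and $q$. For affine $f$, put $\Phi(f)=-\mathbb E[\omega f\ell/r]$. This linear functional vanishes at $f=r$, so $\Phi(f)=\kappa(f\dot r-\dot fr)$ for some constant $\kappa$.

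The function $\ell^2/r$ has second derivative $2(\dot\ell r-\ell\dot r)^2/r^3>0$ on $[\alpha_0,\gamma_0]$. As an orthogonal polynomial, $\omega$ has two distinct roots in this interval. Subtracting from $\ell^2/r$ its chord through these roots leaves a function with the same sign as $\omega$. Hence $\Phi(\ell)<0$, and so $\kappa>0$.

Conditional independence now gives
$$n_{10}=\Phi(1-q)=\kappa\,r(1),\qquad n_{01}=-\Phi(q)=\kappa\,r(0).$$
The slope of $r$ has the sign of $\theta-1$. With accurate controls, $r(0)=1$ and $r(1)=\theta$.

(b) We have $R=\kappa r$ and $\Lambda=\kappa\ell$, and these span the affine functions. The available data distribution is equivalent to the moments $\mathbb E[q^i]$ and $\mathbb E[q^i\Lambda/R]$ for $i\le M$. It is therefore equivalent, given $R$ and $\Lambda$, to $m_0,\dots,m_{M+1}$. In any compatible model, $[x,y]=[\alpha_0,\gamma_0]$ meets the stated conditions and $\theta=R(y)/R(x)$.

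Conversely, $R>0$ on $\mathcal I$, since $R$ and $\Lambda$ have no common root. Given $[x,y]\subseteq\mathcal I$ and a measure $\nu^\dagger$ on it with the required moments, let $q$ have distribution $R\,d\nu^\dagger$ and set
$$\alpha_0^\dagger=x,\quad\gamma_0^\dagger=y,\quad\alpha_1^\dagger=\frac{\Lambda(x)}{R(x)},\quad\gamma_1^\dagger=\frac{\Lambda(y)}{R(y)},\quad\theta^\dagger=\frac{R(y)}{R(x)}.$$
The matrix $(m_{i+j})_{0\le i,j\le2}$ is positive definite, so $\nu^\dagger$ has at least three support points and $x<y$. Since $\Lambda/R$ is increasing, $\alpha_1^\dagger<\gamma^\dagger_1$. In this model a case reports exposure with probability $\Lambda(q)/R(q)$, so it reproduces the available data distribution.

The admissible pairs $(x,y)$ form a compact set, by weak compactness of measures of fixed mass on $\mathcal I$. The set is connected, since each admissible interval can be enlarged continuously to $\mathcal I$. Its image is therefore a closed interval. If $\theta\ne1$, then $R$ is strictly monotone, so the interval excludes 1. ∎

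**Remark to Theorem 7.** In the example of Section 4.2, $q\in\{0.1,0.2,0.3\}$, $r(t)=1-1.25t$ and $\ell(t)=1.25t$, so $\mathcal I=[0,0.4]$. With $M=4$, any admissible measure integrates $(t-0.1)(t-0.2)^2(t-0.3)^2$ to zero. It has at least three support points, so $x\le0.1$. Similarly $y\ge0.3$. The extreme ratios are thus $r(0.4)/r(0)=1/2$ and $r(0.3)/r(0.1)=5/7$.
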